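\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\Pi^\perp}

\title{\LARGE \bf
Soft projections for linear plants of arbitrary order:\\
closed-loop stability and optimal small-noise rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study predictive controllers that replace the behavior of a linear plant by a soft projector computed from noisy input-output data. This family includes data-enabled predictive control (DeePC) with 2-norm regularization.
The known error bound for soft projectors is small only if every mode of the plant stands out of the noise.
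We remove this requirement for plants of any order, finite or infinite, that have a coprime image representation with exponentially decaying memory.
The key result is that, in the interior of the data window, the soft projector approximates the projector onto the infinite-horizon behavior.
We deduce $\ell_2$-stability of the receding-horizon loop, given sufficiently exciting data with small noise, a suitable window length and regularization, and a large enough weight on the initial trajectory.
The constants involve gain and memory bounds, but not the order.
Softened constraints are allowed throughout, and hard input constraints for stable plants.
For long experiments with white probing and independent short-memory noise of power $\eta$, penalizing the squared soft projection residual reproduces the input of the exact-model controller up to $O(\eta)$.
No method has a better worst-case rate when both inputs and outputs are recorded with noise, whereas the best worst-case rate of 2-norm regularized DeePC is $\sqrt\eta$.
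\end{abstract}

\section{Introduction}
Direct data-driven predictive control computes inputs from recorded trajectories without a parametric model.
It rests on the fundamental lemma~\cite{willems2005}: for a controllable linear time-invariant (LTI) plant with $m$ inputs and order $n$, exact and sufficiently rich data span the set of length-$L$ trajectories, a subspace of dimension $mL+n$ for large $L$.
Data-enabled predictive control (DeePC)~\cite{coulson2019} optimizes over this span and copes with noise by regularization~\cite{dorfler2023}.
In applications, however, the order is often very large, and the singular values of the data matrix fade into the noise without a gap.
The subspace on which the theory is built then cannot be recovered.

Sasfi, Eising and D\"orfler~\cite{sasfi2026} proposed to avoid order selection by means of the soft projectors of~\cite{wax2021}.
They bound the distance to the projector onto the finite-horizon behavior and introduce a scheme with a squared penalty.
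This scheme outperforms DeePC in their simulations, and they leave a full analysis of the difference open.
Their bound does not contain $n$, but it is small only if the $(mL+n)$-th singular value of the noise-free data dominates the noise, and it does not address the closed loop.
Closed-loop guarantees for regularized schemes are given in~\cite{berberich2021,berberich2022,bongard2023}.
They use an upper bound on the order or lag, and their noise thresholds depend on controllability, observability or excitation constants of the full state; see also~\cite{coulson2023}.
A fundamental lemma for infinite-dimensional plants is available for exact data~\cite{lopez2026}, finite- and infinite-horizon gap metrics are related in~\cite{padoan2022}, and risk lower bounds for unconstrained state feedback are derived in~\cite{he2026}.
Indirect methods can avoid the order by fitting long impulse responses~\cite{boczar2018,sarkar2021}, and sparse networks can be controlled from short experiments when the state is measured~\cite{alonso2021,fattahi2020}.
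We are not aware of a closed-loop guarantee for DeePC with noisy data that is uniform over possibly unstable plants of all orders.

We obtain such a guarantee by changing the object that is approximated.
For plants with a coprime image representation of exponentially decaying memory, the weak modes that obscure the order affect the soft projector mainly near the boundary of the data window.
In the interior, where the applied input is read off, it is close to the projector onto the \emph{infinite-horizon} behavior (Theorem~\ref{thm:interior}).
Hence DeePC and both schemes of~\cite{sasfi2026} approximate the exact-model control law (Theorem~\ref{thm:law}).
For small noise and suitable tuning they stabilize the plant without terminal ingredients (Theorem~\ref{thm:loop}).
We allow softened constraints and, for stable plants, hard input constraints.
We also settle the comparison of the two penalties at the level of rates.
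With white probing, independent short-memory noise of power $\eta$ and enough data, the squared penalty has error $O(\eta)$, which is optimal among all methods if the recorded inputs may be noisy (Theorem~\ref{thm:lower}).
DeePC with 2-norm regularization can have error of order $\sqrt\eta$ for every regularization weight (Proposition~\ref{prop:deepc}).
The same proofs cover networks of polynomial growth in which each node sees only nearby signals.
Our tools are the exponential weights of Combes and Thomas~\cite{combes1973}, exponential decay of sensitivity as developed for model-based control in~\cite{grune2020,shin2022}, and the ideas of interior error estimates~\cite{nitsche1974} and of Tikhonov saturation~\cite{engl1996}.

Section~\ref{sec:prelim} introduces the plants and controllers.
Section~\ref{sec:soft} gives the interior error bounds, and Section~\ref{sec:control} turns them into bounds on the control law.
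Section~\ref{sec:loop} treats the closed loop, and Section~\ref{sec:case} solves an example exactly.
The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Behaviors of arbitrary order}
Signals are indexed by \emph{sites} $x=(i,t)\in\mathcal V\times\mathbb Z$, where $\mathcal V$ is the node set of a finite connected graph.
The distance between two sites is the larger of their graph distance and their time difference.
Let $c_0,p$ be such that every ball of radius $s\ge1$ has at most $c_0s^p$ sites.
The usual centralized setting is the case of one node, with $p=1$.

A signal $w$ has values $w_x=\col(u_x,y_x)\in\R^q$, where $\col$ stacks its arguments and $u_x\in\R^m$ is the input.
We write $w_t$ for its values at time $t$, and $w_{<t}$ for $w$ set to zero from time $t$ on; $w_{\le t}$ and $w_{\ge t}$ are defined likewise.
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $\ell_2$ norm or the induced norm.
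The memory of an operator $X$ is measured by
\[
\|X\|_a:=\sup\{\|e^{\phi}Xe^{-\phi}\| : \phi \text{ bounded and $a$-Lipschitz}\},
\]
where $\phi$ is a real function of the site acting by multiplication.
This norm is submultiplicative, nondecreasing in $a$, and invariant under taking adjoints.
For one node and an impulse response $X_j$, it is at most $\sum_je^{a|j|}\|X_j\|$.

\begin{ass}\label{ass:plant}
The trajectories of the plant from rest are the signals $w=Gv$ with free $v_x\in\R^m$. Here $G$ is a causal LTI operator and, for some $\gamma,\tau\ge1$,
\begin{enumerate}
\item[(a)] $\|G\|_{1/\tau}\le\gamma$;
\item[(b)] $\|(Gv)_{<t}\|\ge\|v_{<t}\|$ for all $v\in\ell_2$ and all $t$;
\item[(c)] the feedthrough $M_0$ from $v_t$ to $u_t$ is invertible, and $\|M_0^{-1}\|\le\gamma$.
\end{enumerate}
\end{ass}

Assumption~\ref{ass:plant} is in force throughout.
Condition (b) expresses coprimeness. It holds, after scaling $G$, whenever $G$ has a bounded causal left inverse.
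A stable plant $y=Pu$ with exponentially decaying memory is covered by $G=\col(I,P)$.
Every stabilizable and detectable state-space system is covered by substituting $u=\mathsf F\mathsf x+v$ with a stabilizing gain $\mathsf F$, since an observer recovers $v$ from $w$.

The unstable plant $P(z)=e^{1/z}/(z-2)$ is covered as well, with $G$ a multiple of $\col(1-2z^{-1},z^{-1}e^{1/z})$.
As $P$ is irrational, its trajectories obey no finite difference equation, and the length-$L$ behavior is all of $\R^{2L}$ for every $L$.
The exact finite-horizon projector is then the identity and carries no information about the plant.

\subsection{Orthogonal projections}
Let $\mathcal B:=G\ell_2$ be the set of square-summable trajectories.
By (b), $G^*G\succeq I$. Thus $\mathcal B$ is closed, and the orthogonal projectors onto $\mathcal B$ and its complement are
\[
\Pi=G(G^*G)^{-1}G^*,\qquad \Pp=I-\Pi .
\]
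The following standard estimates~\cite{combes1973} show that $\Pi$ inherits the short memory of $G$.

\begin{lemma}\label{lem:local}
Let $\|X\|_a<\infty$ and $0<b\le a$.
\begin{enumerate}
\item[(i)] If $\chi_1,\chi_2$ are indicators of sets at distance at least $s$, then $\|\chi_1X\chi_2\|\le e^{-as}\|X\|_a$.
\item[(ii)] If $\phi$ is bounded and $b$-Lipschitz, then $\|e^\phi Xe^{-\phi}-X\|\le2(b/a)\|X\|_a$.
\item[(iii)] If $X$ is invertible and $4b\|X\|_a\|X^{-1}\|\le a$, then $\|X^{-1}\|_b\le2\|X^{-1}\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $\phi/a$ be the distance to the second set, capped at $s$.
For (ii), the entire function $z\mapsto e^{z\phi}Xe^{-z\phi}-X$ vanishes at $0$. Its norm is at most $2\|X\|_a$ for $|z|\le a/b$, because the imaginary part of $z$ contributes unitary factors. The Schwarz lemma at $z=1$ gives the claim.
Part (iii) follows from (ii) and a Neumann series.
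\end{proof}

From now on $a:=1/(4\gamma^2\tau)$, so that
\begin{equation}\label{eq:Pilocal}
\|(G^*G)^{-1}\|_a\le2,\qquad\|\Pi\|_a\le2\gamma^2 .
\end{equation}
Lemma~\ref{lem:local}(iii) also shows that $\gamma,\tau$ need not grow with the size of a network.
It suffices that the state-space matrices, a feedback gain and an observer gain are uniformly bounded and couple only neighbors, and that both closed-loop resolvents have uniformly bounded $\mathcal H_\infty$ norm.

\subsection{Behavioral predictive control}
At time $t$, the \emph{target} $r\in\ell_2$ consists of the measured trajectory before $t$ and the reference from $t$ on. The cost is
\[
J(w;r)=\sum_x\big[(w_x-r_x)^\top W_x(w_x-r_x)+\psi_x(w_x)\big],
\]
and $\mathcal C:=\{w: u_x\in\mathcal U_x\text{ for all }x\}$.
Before time $t$ we set $W_x=\lambda_\sigma I$ with $\lambda_\sigma\ge1$, $\psi_x=0$ and $\mathcal U_x=\R^m$.
From time $t$ on these objects depend only on the node and satisfy the following conditions.
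The weights obey $I\preceq W_x\preceq\beta I$.
The penalty $\psi_x\ge0$ is convex, vanishes at $0$ and has a $\beta$-Lipschitz gradient; it models softened input and output constraints.
The set $\mathcal U_x$ is closed, convex and contains $0$.
\emph{Hard constraints $\mathcal U_x\ne\R^m$ are admitted only if $G=\col(I,P)$.}

Our benchmark is the projection problem of~\cite{dorfler2023,sasfi2026}, posed with the exact behavior and infinite horizons:
\begin{equation}\label{eq:ideal}
\min_{w\in\mathcal B\cap\mathcal C}J(w;r).
\end{equation}
It is strongly convex and $w=0$ is feasible, so it has a unique solution $w^\star$.
Its input at the current site $o=(i,t)$ is the \emph{ideal input} $u_o^\star(r)$.

\subsection{Data-driven predictive control}
The \emph{window} is the ball of integer radius $T$ around $o$, and the \emph{core} is the ball of radius $T/2$. Their indicators are $\chi$ and $\chi_0$.
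For one node, the window has $T$ past and $T+1$ future samples.
The columns of the data matrix $H$ are $D$ time shifts of a noisy record, restricted to the window and divided by $\sqrt D$.
Vectors and matrices on the window are extended by zero.

Let $A:=HH^\top+\delta\chi$ with $\delta\ge0$. If $\delta=0$, we assume that $H$ has full row rank, so that $A$ is always invertible on the window.
For an integer $k\ge1$ and $\lambda>0$, node $i$ solves
\begin{equation}\label{eq:soft}
\min_{w\in\mathcal C,\ w=\chi w}\ J(w;\bar r)+\lambda^k\,w^\top A^{-k}w
\end{equation}
and applies the input $\hat u_o(r)$ of the solution at $o$.
In the \emph{plain} scheme, $\bar r=\chi r$.
We also introduce a \emph{guarded} scheme, in which $\bar r$ equals $r$ within distance $T/4$ of $o$ and is zero elsewhere.

For $k=1$ and $\delta=0$, the penalty equals $\min\{\lambda|g|^2:Hg=w\}$, so the plain scheme is DeePC with 2-norm regularization.
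For $\delta>0$, the soft projector is $\tilde P_H=HH^\top A^{-1}$, and the penalty equals $(\lambda/\delta)^kw^\top(I-\tilde P_H)^kw$.
The cases $k=1$ and $k=2$ are the two formulations of~\cite{sasfi2026}.
We call $k=2$ the \emph{squared scheme}; its penalty is $\alpha\|(I-\tilde P_H)w\|^2$ with $\alpha=(\lambda/\delta)^2$.

\emph{Constants.}
The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on $\gamma,\tau,\beta,\lambda_\sigma,c_0,p$ and the excitation bound $\kappa$ below.
They do not depend on the order of the plant, nor on $|\mathcal V|$, $q$, $k$, $T$ or $D$.

\section{Soft projections}\label{sec:soft}
The data enter the optimality conditions of~\eqref{eq:soft} through the soft projector of degree $k$,
\[
S:=h(A),\qquad h(s):=\frac{s^k}{s^k+\lambda^k}.
\]
For $k=1$ and $\delta=0$, this is $HH^\top(HH^\top+\lambda I)^{-1}$.
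We consider two data models. In both, $\eta>0$ bounds the noise \emph{power}.

\smallskip\noindent
\textbf{(D1) Bounded noise.}
$H=\chi GV+E$ with $\|E\|^2\le\eta$. The rows of $V$ are indexed by a finite set of sites containing the window, and $\kappa^{-2}I\preceq VV^\top\preceq\kappa^2I$ on that set.

\smallskip\noindent
\textbf{(D2) Uncorrelated noise.}
$HH^\top=\chi(GG^*+N)\chi+\Delta$ with $\|N\|_{1/\tau}\le\eta$ and $\|\Delta\|\le\zeta\le\eta$.

\smallskip
In (D1), one can take for $V$ the data matrix of $v$ on the ball of radius $2T$.
Then $E$ collects the noise and the exponentially attenuated effect of $v$ outside that ball.
For one node and $G=\col(I,P)$, the condition on $V$ is quantitative persistency of excitation of order $4T+1$, whatever the order of the plant.

In (D2), $G$ maps a white probing signal to the recorded trajectory, $N$ is the noise covariance, and $\Delta$ is the sampling error.
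The experiment may run in closed loop, as it must for an unstable plant.
The next statement shows when (D2) holds.

\begin{prop}\label{prop:gauss}
Let the record be $Gv+F\xi$, where $v,\xi$ are independent standard Gaussian white signals and $F$ is LTI with $\|F\|_{1/\tau}^2\le\eta\le1$.
Let $H$ use $D$ consecutive shifts, and let $0<\zeta\le\eta$ and $0<\pi<1$. If
\[
D\ge CT\zeta^{-2}\big(qT^p+\log(|\mathcal V|/\pi)\big),
\]
then (D2) holds at all nodes with probability at least $1-\pi$.
\end{prop}

\subsection{Approximation error bounds}
Neither data model determines the finite-horizon projector.
For instance, the plants $y=0$ and $y_t=\theta u_{t-1}$ explain the same data when $\theta\ne0$ is small. Their finite-horizon behaviors have different dimensions, so the projectors are at distance one.
The core of $\Pi$, in contrast, can be learned.

\begin{thm}\label{thm:interior}
Let $0\le\delta\le\eta\le\lambda\le1/4$ and $T\ge C\log(1/\eta)$, and assume (D1) or (D2). Then
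\[
\|(S-\Pi)\chi_0\|\le C\varepsilon_1,\qquad
\|\chi_0(S-\Pi)\chi_0\|\le C\varepsilon_2,
\]
where, under (D1),
\[
\varepsilon_2=\lambda+\eta/\lambda,\qquad\varepsilon_1=\sqrt{\varepsilon_2},
\]
and, under (D2),
\[
\varepsilon_2=\lambda^k+(\eta/\lambda)^{\min\{k,2\}}+\eta,\qquad
\varepsilon_1=\varepsilon_2+\zeta/\lambda .
\]
\end{thm}

Each bound contains a bias that grows with $\lambda$ and a noise term that decreases with it.
No singular value of the noise-free data matrix appears.
That matrix may have many singular values between the noise level and the signal level. The next corollary explains why they are harmless: the associated directions are concentrated outside the core.

\begin{cor}\label{cor:edge}
Assume (D2), $\eta\le1/4$ and $T\ge C\log(1/\eta)$.
Every unit eigenvector $f$ of $HH^\top$ with eigenvalue $s\in(0,1/4]$ satisfies $\|\chi_0f\|\le C\eta/s$.
\end{cor}

\section{Data-driven control using soft projections}\label{sec:control}
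Theorem~\ref{thm:interior} says nothing about the boundary of the window, where $S-\Pi$ need not be small, while the weights and constraints in~\eqref{eq:soft} act on the whole window.
Nevertheless, the applied input inherits the interior accuracy.

\begin{thm}\label{thm:law}
Let $0\le\delta\le\eta\le\lambda\le c$ and $T\ge C\log(1/\eta)$, and assume (D1) or (D2).
Put $\varepsilon=\varepsilon_1$ for the plain scheme and $\varepsilon=\varepsilon_2$ for the guarded scheme. Then, for all $r\in\ell_2$,
\[
|\hat u_o(r)-u_o^\star(r)|\le C\varepsilon\|r\|_o ,
\]
where $\|r\|_o^2:=\sum_xe^{-b(\dist(x,o)-T)_+}|r_x|^2\le\|r\|^2$, and $b>0$ depends on the same quantities as $C$.
\end{thm}

The single choice $\lambda=\sqrt\eta$ gives the rates in Table~\ref{tab:rates}.
For the squared scheme it corresponds, for example, to $\delta=\eta$ and $\alpha=1/\eta$.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
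data and penalty & plain & guarded & limit for any method\\ \hline\hline
(D1), any $k$ & $\eta^{1/4}$ & $\eta^{1/2}$ & $\eta^{1/2}$\\
(D2), $k=1$ & $\eta^{1/2}$ & $\eta^{1/2}$ & $\eta$\\
(D2), $k\ge2$ & $\eta+\zeta\eta^{-1/2}$ & $\eta$ & $\eta$
\end{tabular}
\caption{Upper bounds on the input error for $\lambda=\sqrt\eta$, and the lower bounds of Theorem~\ref{thm:lower}, up to constants.}
\label{tab:rates}
\end{table}

\subsection{Comparison with the best possible method}
A \emph{method} is any map from the data and the target to an input.
The lower bounds already hold for static plants. The second is the classical non-identifiability of errors-in-variables regression~\cite{soderstrom2007}.

\begin{thm}\label{thm:lower}
Consider one node, $m=1$, $q=2$, future weights $W_x=I$, no constraints or penalties $\psi_x$, and $\eta\le1$.
For every method there are a plant with $\gamma=2$, $\tau=1$, data satisfying (D1) with $\kappa=1$, and a target with $\|r\|_o=1$, for which the input error is at least $\sqrt\eta/2$.
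The same holds for (D2), even with $\Delta=0$, with error at least $\eta/7$.
\end{thm}
\begin{proof}
For the plant $y=\theta u$ and a target supported at $o$ with value $(r^u,r^y)$, the ideal input is $(r^u+\theta r^y)/(1+\theta^2)$.

For (D1), let $G=\col(1,\theta)$ with $\theta=\pm\sqrt\eta$, let $V$ have orthonormal rows, and let the noise cancel the output.
Both plants give the same data. For $r_o=(0,1)$ their ideal inputs are $\pm\sqrt\eta/(1+\eta)$, so the error is at least $\sqrt\eta/2$ for one of them.

For (D2), put $g=1+\eta/2$ and consider
\begin{align*}
G&=\col(g^{1/2},g^{-1/2}),& N&=\mathrm{diag}(0,\,g-g^{-1}),\\
G&=\col(g^{-1/2},g^{1/2}),& N&=\mathrm{diag}(g-g^{-1},\,0).
\end{align*}
Here $g-g^{-1}\le\eta$, and $GG^*+N$ is the same in both cases. Hence the same data satisfy (D2) for both plants, and Gaussian records of any length have the same law.
For $r_o=(1,0)$ the ideal inputs differ by $(g^2-1)/(g^2+1)\ge2\eta/7$.
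\end{proof}

Thus the squared scheme of~\cite{sasfi2026}, without modification, has the optimal rate under (D2) once $\zeta\le\eta^{3/2}$.
Its guarded version has the optimal rate under both data models with one tuning.
In particular, plants of unknown or infinite order admit the same rates as static ones.
The lower bound for (D2) uses noise of unknown covariance that may affect the recorded input. It does not apply to methods that know the input record to be exact.

\section{Closed-loop data-driven control}\label{sec:loop}
Let the plant be at rest before time $0$. At each time $t\ge0$,
\begin{enumerate}
\item the target $r^t$ is $w+d^w$ before $t$ and $w_{\rm ref}$ from $t$ on, where $d^w$ is measurement noise;
\item each node $i$ solves~\eqref{eq:soft} on its own window;
\item the plant receives $u_o=\hat u_o(r^t)+d^u_o$ at $o=(i,t)$, where $d^u$ is an input disturbance.
\end{enumerate}
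The loop is well posed, since~\eqref{eq:soft} is always feasible and uses only past measurements.
Let $\mathcal E:=\|d^u\|+\|d^w\|+\|w_{\rm ref}\|$.

\begin{thm}\label{thm:loop}
There is a $\lambda_0$, depending only on $\gamma,\tau,\beta$, such that the following holds for every $\lambda_\sigma\ge\lambda_0$.
Suppose that the hypotheses of Theorem~\ref{thm:law} hold at all nodes and that $\varepsilon T^{p/2}\le c$. Then, whenever $\mathcal E<\infty$,
\[
\|w\|\le C\mathcal E,\qquad
\sum_{o=(i,t),\,t\ge0}|\hat u_o(r^t)-u_o^\star(r^t)|^2\le C\varepsilon^2T^p\mathcal E^2 .
\]
If $\psi_x=0$ and $\mathcal U_x=\R^m$ for all $x$, then the trajectory $w^{\rm id}$ produced by the ideal controller under the same external signals satisfies $\|w-w^{\rm id}\|\le C\varepsilon T^{p/2}\mathcal E$.
\end{thm}

With $\lambda=\sqrt\eta$ and $T=\lceil C\log(1/\eta)\rceil$, the condition $\varepsilon T^{p/2}\le c$ holds for every scheme in Table~\ref{tab:rates} once $\eta$ is below a threshold that does not depend on the order.
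In particular, plain DeePC stabilizes $e^{1/z}/(z-2)$, although the exact finite-horizon behavior of this plant imposes no constraint at all.

The proof uses Theorem~\ref{thm:law} one site at a time. The data matrices may therefore be updated online, provided each of them satisfies the data model.
Fixing $\eta=\zeta$ at the threshold and applying Proposition~\ref{prop:gauss} gives a bound on the experiment length.

\begin{cor}
Let $\lambda_\sigma\ge\lambda_0$. There are $\eta>0$ and $T$, independent of the order and of $|\mathcal V|$, with the following property.
For the experiment of Proposition~\ref{prop:gauss} with $D\ge C(q+\log(|\mathcal V|/\pi))$, the scheme~\eqref{eq:soft} with $\delta=\eta$ and $\lambda=\sqrt\eta$ achieves $\|w\|\le C\mathcal E$ for all external signals, with probability at least $1-\pi$.
\end{cor}

\section{Case study}\label{sec:case}
It remains to show that the rate $\sqrt\eta$ for $k=1$ is a property of the controller and not of our proof.
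Consider the plant $y=u$, probed with unit white noise. The input is recorded exactly, and the output with white noise of variance $\eta\le1$.
In the limit of a long experiment, (D2) holds with $\Delta=0$, and $A$ is block diagonal with blocks
\[
\begin{bmatrix}1+\delta&1\\1&1+\eta+\delta\end{bmatrix}.
\]
Take future weights $W_x=I$, no constraints or penalties $\psi_x$, and the target supported at $o$ with $r_o=(0,1)$. The ideal input is $1/2$.

\begin{prop}\label{prop:deepc}
In this example, the plain and guarded schemes with $k=1$ satisfy $|\hat u_o-\frac12|\ge\sqrt\eta/4$ for all $\lambda>0$, $\delta\ge0$, $\lambda_\sigma$ and $T$.
The squared scheme with $\delta=\eta$ and $\lambda=\sqrt\eta$ gives $\hat u_o=\frac12-\frac54\eta+O(\eta^2)$.
\end{prop}
\begin{proof}
Problem~\eqref{eq:soft} decouples over time, and $\hat u_o$ is the off-diagonal entry of a block of $S$.
For $k=1$ we have $S=I-\lambda(A+\lambda I)^{-1}$, so
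\begin{align*}
\hat u_o&=\frac{\lambda}{(1+\delta+\lambda)(1+\eta+\delta+\lambda)-1}\\
&\le\frac{1}{2+\lambda+\eta/\lambda}\le\frac1{2+2\sqrt\eta}\le\frac12-\frac{\sqrt\eta}4 .
\end{align*}
For the squared scheme, the eigenvalues of a block of $A$ are $s_\pm=1+\frac32\eta\pm(1+\eta^2/4)^{1/2}$, and $\hat u_o=(h(s_+)-h(s_-))/(s_+-s_-)$.
Up to $O(\eta^2)$, we have $h(s_+)=1-\eta/4$, $h(s_-)=9\eta/4$ and $s_+-s_-=2$.
\end{proof}

The plant is static, so the same errors occur in closed loop.
The excess stage cost $2(\hat u_o-\frac12)^2$ is at least $\eta/8$ for DeePC and is $O(\eta^2)$ for the squared scheme.
Proposition~\ref{prop:deepc} concerns the 2-norm regularizer; it makes no claim about the projected regularizer of~\cite{dorfler2023}.

\section{Conclusion}
For plants with a coprime image representation of exponentially decaying memory, soft projectors learn the infinite-horizon projector in the interior of the data window, even when the finite-horizon behavior is unidentifiable or trivial.
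At small noise, this yields closed-loop guarantees for DeePC and its soft projection variants that do not involve the order.
Under uncorrelated noise, the squared scheme attains the optimal rate and 2-norm regularized DeePC does not.
Hard output constraints, hard input constraints for unstable plants, and the necessity of the factor $T^{p/2}$ are not treated here.

\section*{Appendix}
Throughout, $\Xi:=S-\Pi$. It is self-adjoint, and $\|\Xi\|\le1$.

\subsection{Proof of Theorem~\ref{thm:interior} and Corollary~\ref{cor:edge}}
We may assume $e^{-aT/2}\le\eta^2$. Lemma~\ref{lem:local}(i) then gives
\begin{equation}\label{eq:tail}
\|(I-\chi)X\chi_0\|\le\eta^2\|X\|_a
\end{equation}
for every $X$. For $s\ge0$ and $0\le j\le k$, we have
\begin{equation}\label{eq:filter}
h(s)\le(s/\lambda)^j,\qquad(1-h(s))s^j\le\lambda^j .
\end{equation}

\emph{Model (D2).}
Put $A_0=GG^*$, $N'=N+\delta I$ and $B=A_0+N'$. Then $A=\chi B\chi+\Delta$, $\|N'\|_a\le2\eta$ and $\|B\|_a\le C$.
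Since $B-\chi B\chi=(I-\chi)B+\chi B(I-\chi)$, inequality~\eqref{eq:tail} yields
\begin{align}
\|(A-B)X\chi_0\|&\le(\zeta+C\eta^2)\|X\|_a,\label{eq:fine}\\
\|(A-A_0)X\chi_0\|&\le C\eta\|X\|_a .\label{eq:coarse}
\end{align}

We first treat the range of $\Pi$.
Let $X_j=G(G^*G)^{-j-1}G^*$. Then $X_0=\Pi$, $A_0X_{j+1}=X_j$ and $\|X_j\|\le1$, and $\|X_j\|_a\le2^{j+1}\gamma^2$ by~\eqref{eq:Pilocal}. Telescoping gives
\begin{equation}\label{eq:telescope}
\Pi=A^kX_k+\sum_{j=0}^{k-1}A^j(A_0-A)X_{j+1}.
\end{equation}
By~\eqref{eq:filter}, \eqref{eq:coarse} and $\lambda\le1/4$,
\begin{equation}\label{eq:range}
\|(I-S)\Pi\chi_0\|\le\lambda^k+C\eta\sum_{j\ge0}(2\lambda)^j\le\lambda^k+C\eta .
\end{equation}

For the kernel of $\Pi$, the identity $A_0\Pp=0$ and~\eqref{eq:coarse} give
\begin{equation}\label{eq:kernel}
\|A\Pp X\chi_0\|\le C\eta\|X\|_a .
\end{equation}
If $k=1$, then~\eqref{eq:filter} and~\eqref{eq:kernel} imply $\|S\Pp\chi_0\|\le C\eta/\lambda$.
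Both claims follow from~\eqref{eq:range} and $\Xi=S\Pp-(I-S)\Pi$.

Let $k\ge2$. Then $S\preceq(A/\lambda)^2$, so~\eqref{eq:kernel} gives $\|\chi_0\Pp S\Pp\chi_0\|\le C(\eta/\lambda)^2$.
The second claim follows from~\eqref{eq:range} and
\[
\Xi=\Pp S\Pp-\Pi(I-S)\Pp-(I-S)\Pi .
\]
For the first claim, write $h(s)=sg(s)$. By~\eqref{eq:filter}, $g(s)\le1/\lambda$ and $g(s)\le s/\lambda^2$.
Put $Y=B\Pp=N'\Pp$, so that $\|Y\|_a\le C\eta$. By~\eqref{eq:fine},
\[
\|S\Pp\chi_0\|\le\|g(A)Y\chi_0\|+C(\zeta+\eta^2)/\lambda .
\]
Now decompose
\[
Y=\Pp Y+AX_1Y+(A_0-A)X_1Y .
\]
By~\eqref{eq:kernel}, $\|g(A)A\|\le1$ and~\eqref{eq:coarse}, the three terms contribute at most $C\eta^2/\lambda^2$, $C\eta$ and $C\eta^2/\lambda$ to $\|g(A)Y\chi_0\|$.
Together with~\eqref{eq:range}, this gives $\|\Xi\chi_0\|\le C\varepsilon_1$.

\emph{Corollary~\ref{cor:edge}.}
Take $\delta=0$; invertibility of $A$ was not used above.
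Since $Af=sf$, \eqref{eq:kernel} gives $\|\chi_0\Pp f\|\le C\eta/s$.
Multiplying~\eqref{eq:telescope} by $f^\top$ on the left and $\chi_0$ on the right gives $\|\chi_0\Pi f\|\le s^k+C\eta$ for every $k$. Let $k\to\infty$.

\emph{Model (D1).}
As $G^*\Pp=0$,
\[
H^\top\Pp\chi_0=-V^\top G^*(I-\chi)\Pp\chi_0+E^\top\Pp\chi_0 .
\]
By~\eqref{eq:tail} and $\delta\le\eta$, it follows that
\begin{equation}\label{eq:kernel1}
\|A^{1/2}\Pp\chi_0\|\le C\sqrt\eta .
\end{equation}
Let $\chi'$ be the indicator of the set indexing the rows of $V$. Put $Y=(G^*G)^{-1}G^*\chi_0$ and $Z=V^\dagger\chi'Y$.
Then $\|Z\|\le\kappa$, $VZ=\chi'Y$, and
\[
\Pi\chi_0-HZ=(I-\chi)\Pi\chi_0+\chi G(I-\chi')Y-EZ .
\]
Since $HH^\top\preceq A$, we can write $H=A^{1/2}K$ with $\|K\|\le1$. Hence, by~\eqref{eq:tail},
\begin{equation}\label{eq:range1}
\|\Pi\chi_0-A^{1/2}KZ\|\le C\sqrt\eta .
\end{equation}
Combining~\eqref{eq:kernel1} and~\eqref{eq:range1} with~\eqref{eq:filter} for $j=1$, we obtain
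\begin{align*}
\|\chi_0\Pp S\Pp\chi_0\|&\le C\eta/\lambda,\\
\|\chi_0\Pi(I-S)\Pi\chi_0\|&\le C(\lambda+\eta),\\
\|\chi_0\Pp S\Pi\chi_0\|&\le C\sqrt\eta\le C\varepsilon_2 ,
\end{align*}
where the last line uses that $S$ commutes with $A^{1/2}$.
The second claim follows from
\[
\Xi=\Pp S\Pp-\Pi(I-S)\Pi+\Pp S\Pi+\Pi S\Pp .
\]
Since $S^2\preceq S$ and $(I-S)^2\preceq I-S$, the first two lines also bound $\|S\Pp\chi_0\|$ and $\|(I-S)\Pi\chi_0\|$ by $C\sqrt{\varepsilon_2}$. This gives the first claim.\hfill\QED

\subsection{Proof of Theorem~\ref{thm:law}}
Call a pair $(w,\mu)$ of $\ell_2$ signals \emph{stationary for $r$} if $w\in\mathcal C$ and, at every site,
\begin{equation}\label{eq:kkt}
W_x(w_x-r_x)+\tfrac12\nabla\psi_x(w_x)+\mu_x+\col(n_x,0)=0
\end{equation}
for some $n_x$ in the normal cone of $\mathcal U_x$ at $u_x$.
The pair $(0,0)$ is stationary for $r=0$.

The solution of~\eqref{eq:ideal} belongs to a stationary pair with $\mu^\star\perp\mathcal B$.
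To see this, let $\nu=\frac12\nabla J(w^\star;r)$. Without hard constraints, take $\mu^\star=-\nu$.
Otherwise $G=\col(I,P)$. Optimality with respect to each $u_x$ shows that $n=-G^*\nu$ lies in the normal cones, and $\mu^\star=-\nu-\col(n,0)$ satisfies $G^*\mu^\star=0$.
In both cases $w^\star=\Pi z^\star$ with $z^\star:=w^\star+\mu^\star$.

The solution $\hat w$ of~\eqref{eq:soft} and $\hat\mu=\lambda^kA^{-k}\hat w$ form a stationary pair for $\bar r$; outside the window all terms of~\eqref{eq:kkt} vanish.
Moreover, $\hat w=S\hat z$ with $\hat z:=\hat w+\hat\mu$.

\begin{lemma}\label{lem:sens}
Let $(w,\mu)$ and $(w',\mu')$ be stationary for $r$ and $r'$. Put $e=w-w'$, $f=\mu-\mu'$ and $\rho=r-r'$. Under the hypotheses of Theorem~\ref{thm:law},
\begin{equation}\label{eq:sensS}
\|\chi e\|+\|\chi f\|\le C\big(\|\rho\|+\|e-S(e+f)\|\big).
\end{equation}
Further, there is a constant $b\in(0,a]$ such that, for $\omega=e^\phi$ with $\phi$ bounded and $b$-Lipschitz,
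\begin{equation}\label{eq:sensPi}
\|\omega e\|+\|\omega f\|\le C\big(\|\omega\rho\|+\|\omega(e-\Pi(e+f))\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $f^\circ$ denote the output part of $f$ if there are hard constraints, and all of $f$ otherwise.
Subtract the two instances of~\eqref{eq:kkt}. Monotonicity of $\nabla\psi_x$ and of the normal cone, and the Lipschitz bound, give
\begin{equation}\label{eq:sector}
|e_x|^2+e_x^\top f_x\le C|\rho_x||e_x|,\quad
|f_x^\circ|\le C(|e_x|+|\rho_x|).
\end{equation}
These inequalities persist if $e,f,\rho$ are multiplied by the same nonnegative function of the site.

Next we claim that
\begin{equation}\label{eq:cq}
\|(I-Q)z\|\le C\big(\|Qz\|+\|((I-Q)z)^\circ\|\big)
\end{equation}
for $Q=\Pi$ and all $z$, and for $Q=S$ and all $z=\chi z$.
This is trivial without hard constraints. So let $G=\col(I,P)$ and write $(I-Q)z=\nu=\col(\nu_u,\nu_y)$.
For $Q=\Pi$ we have $\nu_u=-P^*\nu_y$, which gives~\eqref{eq:cq}.
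For $Q=S$, the input block of $A$ is bounded below on the window by $(\kappa^{-1}-\sqrt\eta)^2$ under (D1), and by $1-2\eta$ under (D2). Also $\|A\|\le C$, and $\|A\nu\|\le\lambda\|z\|$ by~\eqref{eq:filter}. Therefore
\[
\|\nu_u\|\le C(\|A\nu\|+\|\nu_y\|)\le C\lambda(\|Sz\|+\|\nu\|)+C\|\nu_y\|,
\]
and~\eqref{eq:cq} follows for $\lambda\le c$.

Now let $(e,f,\rho)$ be any triple satisfying~\eqref{eq:sector} for which~\eqref{eq:cq} holds at $z=e+f$, and put $d=e-Qz$.
Then $e-d=Qz$ and $f+d=(I-Q)z$.
As $0\preceq Q\preceq I$, these two signals have a nonnegative inner product, so $-\langle e,f\rangle\le\|d\|(\|e\|+\|f\|)$.
By~\eqref{eq:cq} and~\eqref{eq:sector}, $\|f\|\le C(\|e\|+\|\rho\|+\|d\|)$.
Summing the first inequality in~\eqref{eq:sector} over the sites thus gives
\[
\|e\|^2\le C(\|\rho\|+\|d\|)(\|e\|+\|\rho\|+\|d\|),
\]
and hence
\begin{equation}\label{eq:basic}
\|e\|+\|f\|\le C(\|\rho\|+\|d\|).
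\end{equation}

Applying~\eqref{eq:basic} to $(\chi e,\chi f,\chi\rho)$ with $Q=S$ proves~\eqref{eq:sensS}, because $S$ commutes with $\chi$.
Applying it to $(\omega e,\omega f,\omega\rho)$ with $Q=\Pi$, we have
\[
d=\omega(e-\Pi(e+f))+(\omega\Pi\omega^{-1}-\Pi)\,\omega(e+f).
\]
By Lemma~\ref{lem:local}(ii) and~\eqref{eq:Pilocal}, $\|\omega\Pi\omega^{-1}-\Pi\|\le4\gamma^2b/a$.
For small $b$ the last term is absorbed by the left side of~\eqref{eq:basic}, which proves~\eqref{eq:sensPi}.
\end{proof}

We may assume $e^{-bT/4}\le\eta^2$. Note that $\eta\le\varepsilon_2\le C\varepsilon_1$ and $\varepsilon_1^2\le C\varepsilon_2$ under both data models.

\emph{Step 1: truncating the target.}
For two solutions of~\eqref{eq:ideal}, the last term in~\eqref{eq:sensPi} vanishes.
Taking $\phi=-b\min\{\dist(\cdot,o),R\}$ and letting $R\to\infty$ gives
\begin{equation}\label{eq:eds}
|u_o^\star(r)-u_o^\star(r')|^2\le C\sum_xe^{-2b\dist(x,o)}|r_x-r_x'|^2 .
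\end{equation}
Since $r=\bar r$ within distance $T/4$ of $o$, we get $|u_o^\star(r)-u_o^\star(\bar r)|\le C\eta\|r\|_o$.
As $\|\bar r\|\le\|r\|_o$, it suffices to bound $|\hat u_o-u_o^\star(\bar r)|$ by $C\varepsilon\|\bar r\|$.
From now on $z^\star$ refers to the target $\bar r$.

\emph{Step 2: the plain scheme.}
Comparing with the zero pair in~\eqref{eq:sensS} and~\eqref{eq:sensPi} gives $\|\hat z\|+\|z^\star\|\le C\|\bar r\|$.
For $e=\hat w-w^\star$ and $f=\hat\mu-\mu^\star$, we have $\rho=0$ and
\begin{equation}\label{eq:defects}
e-\Pi(e+f)=\Xi\hat z,\qquad e-S(e+f)=\Xi z^\star .
\end{equation}
Use~\eqref{eq:sensPi} with $\phi=-b\min\{\dist(\cdot,o),T/2\}$. For both schemes this yields
\begin{equation}\label{eq:centre}
|\hat u_o-u_o^\star(\bar r)|\le C\|\chi_0\Xi\hat z\|+C\eta\|\bar r\| .
\end{equation}
By Theorem~\ref{thm:interior}, $\|\chi_0\Xi\|=\|\Xi\chi_0\|\le C\varepsilon_1$. This settles the plain scheme.

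\emph{Step 3: the guarded scheme.}
Now $\bar r$ is supported within distance $T/4$ of $o$.
Compare $(w^\star,\mu^\star)$ with the zero pair in~\eqref{eq:sensPi}, using $\phi=b\min\{(\dist(\cdot,o)-T/4)_+,T/4\}$.
This gives $\|(I-\chi_0)z^\star\|\le C\eta\|\bar r\|$, and hence $\|\Xi z^\star\|\le C\varepsilon_1\|\bar r\|$.
By~\eqref{eq:sensS} and~\eqref{eq:defects},
\[
\|\hat z-z^\star\|\le C\|\Xi z^\star\|+\|(I-\chi)z^\star\|\le C\varepsilon_1\|\bar r\| .
\]
Splitting $\hat z=\chi_0z^\star+(I-\chi_0)z^\star+(\hat z-z^\star)$ and using both bounds of Theorem~\ref{thm:interior}, we find
\[
\|\chi_0\Xi\hat z\|\le C(\varepsilon_2+\eta+\varepsilon_1^2)\|\bar r\|\le C\varepsilon_2\|\bar r\| .
\]
Inserting this into~\eqref{eq:centre} completes the proof.\hfill\QED

\subsection{Proof of Theorem~\ref{thm:loop}}
For a plant trajectory $w$, let $K_t(w)$ collect the ideal inputs of all nodes at time $t$ for the target $w_{<t}$, that is, for exact measurements and zero reference.

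\begin{lemma}\label{lem:nominal}
There are $\lambda_0$ and $C_0$, depending only on $\gamma,\tau,\beta$, such that the following holds for $\lambda_\sigma\ge\lambda_0$.
Every plant trajectory $w$ at rest before time $0$ satisfies $\|w_{\le\bar t}\|\le C_0\|e_{\le\bar t}\|$ for all $\bar t$, where $e_t:=u_t-K_t(w)$.
\end{lemma}
\begin{proof}
In this proof $C$ depends only on $\gamma,\tau,\beta$.
Let $J_t(w')$ be the sum of the future stage costs with zero reference over all times from $t$ on.
Then $\|w'_{\ge t}\|^2\le J_t(w')\le2\beta\|w'_{\ge t}\|^2$. The gradient of $J_t$ is Lipschitz and vanishes at $0$, so
\begin{equation}\label{eq:smooth}
J_t(w'+g)\le J_t(w')+C\sqrt{J_t(w')}\,\|g\|+C\|g\|^2 .
\end{equation}

Write $w=Gv$. Let $\mathcal F_t$ be the set of $w'\in\mathcal B$ with $w'_{<t}=w_{<t}$ whose inputs satisfy the constraints from time $t$ on.
It is closed and convex, and it contains $Gv_{<t}$; with hard constraints, this signal has zero future inputs.
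Let $\bar w^t$ minimize $J_t$ over $\mathcal F_t$, with value $U_t$.
Assumption~\ref{ass:plant}(a), with $\phi(i,s)=-(t-s)_+/\tau$ for $s\ge0$ and $\phi$ constant for $s\le0$, gives
\[
U_t\le2\beta\|(Gv_{<t})_{\ge t}\|^2\le2\beta\gamma^2\sum_{s<t}e^{-2(t-s)/\tau}|v_s|^2 .
\]
Thus $U_0=0$, and Assumption~\ref{ass:plant}(b) yields
\begin{equation}\label{eq:sumU}
\sum_{t=0}^{\bar t}U_t\le C\|w_{\le\bar t}\|^2 .
\end{equation}

Let $f_t$ be $u_t$ minus the input of $\bar w^t$ at time $t$.
Add to $\bar w^t$ the response of $G$ to the impulse $M_0^{-1}f_t$ at time $t$, and call the result $w'=Gv'$.
By (b), $v'_{<t}=v_{<t}$. The inputs of $w'$ and $w$ agree at time $t$, so $v'_t=v_t$ by (c), and $w'_{\le t}=w_{\le t}$.
With hard constraints, the later inputs are those of $\bar w^t$. Hence $w'\in\mathcal F_{t+1}$, and~\eqref{eq:smooth} gives
\[
|w_t|^2+U_{t+1}\le J_t(w')\le U_t+C\sqrt{U_t}\,|f_t|+C|f_t|^2 .
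\]
Summing over $0\le t\le\bar t$ and using~\eqref{eq:sumU}, we obtain
\begin{equation}\label{eq:fullinfo}
\|w_{\le\bar t}\|\le C\|f_{\le\bar t}\| .
\end{equation}

It remains to compare $f$ with $e$.
Let $w^t=Gv^t$ solve~\eqref{eq:ideal} for the target $w_{<t}$, and put $\theta=\|(w^t-w)_{<t}\|$.
The signal $\bar w^t$ is feasible for that problem with cost $U_t$, so strong convexity gives
\[
\lambda_\sigma\theta^2+J_t(w^t)+\|w^t-\bar w^t\|^2\le U_t .
\]
Conversely, $w^t+G(v-v^t)_{<t}$ lies in $\mathcal F_t$, and by (a) and (b) it differs from $w^t$ by at most $\gamma\theta$.
By~\eqref{eq:smooth} and $J_t(w^t)\le U_t$, we get $U_t\le J_t(w^t)+C\sqrt{U_t}\,\theta+C\theta^2$. For large $\lambda_\sigma$ it follows that
\[
\|w^t-\bar w^t\|^2\le C\sqrt{U_t}\,\theta-\tfrac12\lambda_\sigma\theta^2\le CU_t/\lambda_\sigma .
\]
Since $|f_t-e_t|\le\|w^t-\bar w^t\|$, inequality~\eqref{eq:sumU} gives
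\[
\|f_{\le\bar t}\|\le\|e_{\le\bar t}\|+C\lambda_\sigma^{-1/2}\|w_{\le\bar t}\| .
\]
For large $\lambda_0$, the last term is absorbed in~\eqref{eq:fullinfo}.
\end{proof}

Let $w$ be the closed-loop trajectory. For $o=(i,t)$ with $t\ge0$, put $\tilde u_o=\hat u_o(r^t)-u_o^\star(r^t)$. Then
\[
e_o=d^u_o+\tilde u_o+\big(u_o^\star(r^t)-u_o^\star(w_{<t})\big).
\]
The growth bound on balls implies, for every $x$,
\[
\sum_oe^{-2b\dist(x,o)}\le C,\quad
\sum_oe^{-b(\dist(x,o)-T)_+}\le CT^p .
\]
By the first bound and~\eqref{eq:eds}, the term in parentheses has $\ell_2$ norm at most $C\mathcal E$.
By the second bound and Theorem~\ref{thm:law},
\begin{equation}\label{eq:smallgain}
\|\tilde u_{\le\bar t}\|\le C\varepsilon T^{p/2}(\|w_{\le\bar t}\|+\mathcal E).
\end{equation}
Lemma~\ref{lem:nominal} and $\varepsilon T^{p/2}\le c$ now give $\|w_{\le\bar t}\|\le C\mathcal E+\frac12\|w_{\le\bar t}\|$.
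Letting $\bar t\to\infty$ proves the first claim, and~\eqref{eq:smallgain} gives the second.

Without constraints and penalties, $u_o^\star$ is linear in the target.
Then $w-w^{\rm id}$ is a plant trajectory from rest whose signal $e$ in Lemma~\ref{lem:nominal} equals $\tilde u$. This proves the last claim.\hfill\QED

\subsection{Proof of Proposition~\ref{prop:gauss}}
Take $N=FF^*$, so that $\Delta=HH^\top-\mathbb E[HH^\top]$.
Fix a unit vector $f$ on the window. The vector $\sqrt D\,H^\top f$ is centered Gaussian, with a covariance $\Gamma$ that satisfies $\operatorname{tr}\Gamma\le CD$.
By Young's inequality, a combination of time shifts of $f$ with a unit coefficient vector has norm at most $\sqrt{2T+1}$. Hence $\|\Gamma\|\le CT$ and $\|\Gamma\|_F^2\le CTD$.

By~\cite[Lemma~1]{laurent2000}, the squared norm of a centered Gaussian vector deviates from its mean by at most $2\|\Gamma\|_F\sqrt s+2\|\Gamma\|s$, except with probability $2e^{-s}$. Outside this event,
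\[
|f^\top\Delta f|\le C\big(\sqrt{Ts/D}+Ts/D\big).
\]
The unit sphere has a $1/4$-net with at most $9^{qc_0T^p}$ points, and $\|\Delta\|$ is at most twice the maximum of $|f^\top\Delta f|$ over that net~\cite[Ch.~4]{vershynin2018}.
A union bound over the nets and the nodes, with $s=qc_0T^p\log9+\log(2|\mathcal V|/\pi)$, proves the claim.\hfill\QED

\begin{thebibliography}{99}
\bibitem{willems2005} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, 2005.
\bibitem{coulson2019} J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. ECC}, 2019.
\bibitem{dorfler2023} F.~D\"orfler, J.~Coulson, and I.~Markovsky, ``Bridging direct and indirect data-driven control formulations via regularizations and relaxations,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
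\bibitem{sasfi2026} A.~Sasfi, J.~Eising, and F.~D\"orfler, ``Soft projections for robust data-driven control,'' arXiv:2604.00900, 2026.
\bibitem{wax2021} M.~Wax and A.~Adler, ``Detection of the number of signals by signal subspace matching,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
\bibitem{berberich2021} J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{berberich2022} J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Stability in data-driven MPC: An inherent robustness perspective,'' arXiv:2205.11859, 2022.
\bibitem{bongard2023} J.~Bongard, J.~Berberich, J.~K\"ohler, and F.~Allg\"ower, ``Robust stability analysis of a simple data-driven model predictive control approach,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
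\bibitem{coulson2023} J.~Coulson, H.~J. van Waarde, J.~Lygeros, and F.~D\"orfler, ``A quantitative notion of persistency of excitation and the robust fundamental lemma,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{lopez2026} D.~L\'opez-Montero, ``Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications,'' arXiv:2609.25431, 2026.
\bibitem{padoan2022} A.~Padoan, J.~Coulson, H.~J. van Waarde, J.~Lygeros, and F.~D\"orfler, ``Behavioral uncertainty quantification for data-driven control,'' arXiv:2204.02671, 2022.
\bibitem{he2026} J.~He, F.~Zhao, Y.~Li, Y.~Ju, F.~D\"orfler, and H.~Hjalmarsson, ``Fundamental limits of data-driven predictive control,'' arXiv:2611.15289, 2026.
\bibitem{boczar2018} R.~Boczar, N.~Matni, and B.~Recht, ``Finite-data performance guarantees for the output-feedback control of an unknown system,'' in \emph{Proc. CDC}, 2018.
\bibitem{sarkar2021} T.~Sarkar, A.~Rakhlin, and M.~A. Dahleh, ``Finite time LTI system identification,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
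\bibitem{alonso2021} C.~Amo~Alonso, F.~Yang, and N.~Matni, ``Data-driven distributed and localized model predictive control,'' arXiv:2112.12229, 2021.
\bibitem{fattahi2020} S.~Fattahi, N.~Matni, and S.~Sojoudi, ``Efficient learning of distributed linear-quadratic control policies,'' \emph{SIAM J. Control Optim.}, vol.~58, 2020.
\bibitem{combes1973} J.~M. Combes and L.~Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Commun. Math. Phys.}, vol.~34, 1973.
\bibitem{grune2020} L.~Gr\"une, M.~Schaller, and A.~Schiela, ``Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations,'' \emph{J. Differential Equations}, vol.~268, 2020.
\bibitem{shin2022} S.~Shin, M.~Anitescu, and V.~M. Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optim.}, vol.~32, 2022.
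\bibitem{nitsche1974} J.~A. Nitsche and A.~H. Schatz, ``Interior estimates for Ritz--Galerkin methods,'' \emph{Math. Comp.}, vol.~28, 1974.
\bibitem{engl1996} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{soderstrom2007} T.~S\"oderstr\"om, ``Errors-in-variables methods in system identification,'' \emph{Automatica}, vol.~43, 2007.
\bibitem{laurent2000} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{vershynin2018} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}
\end{document}
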